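# Metric weights and the approximability of edge-disjoint S-paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an undirected graph with a terminal set $S$ and a weight $\mu$ on terminal pairs, $\mu$-EDP asks for edge-disjoint $S$-paths of maximum total weight. Hirai and Pap showed that it is polynomially solvable for truncated tree metrics and NP-hard otherwise. We study how well the hard cases can be approximated.

Our main result determines the answer, up to a factor $O(\log^2 d)$, when $\mu$ is the $\ell_p$-distance in dimension $d$ with $1\le p\le2$. There is a $\sqrt{3d}$-approximation algorithm, and unless NP = RP the ratio must be $\Omega(\sqrt d/\log^2 d)$, even for a fixed terminal set. For Euclidean weights of any dimension we obtain the ratio $O(\sqrt{\log|S|})$. Under the same assumption, this is optimal up to a power of $\log\log|S|$. For arbitrary metrics we obtain the ratio $O(\log|S|)$, which we do not know to be optimal.

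We also prove that the undirected integer 2-commodity flow maximization problem is NP-hard to approximate within $3/2-\epsilon$. Whether its trivial ratio 2 can be improved remains open.

## 1 Introduction

Let $G$ be an undirected graph and $S\subseteq V(G)$ a set of *terminals*. The other nodes are *inner*. An *$S$-path* is a path whose ends are two distinct terminals; it may pass through other terminals. For a nonnegative weight $\mu$ on terminal pairs, consider

$$\mu\text{-EDP:}\quad\text{Maximize }\sum_{P\in\mathcal P}\mu(s_P,t_P)\ \text{ over all edge-disjoint sets }\mathcal P\text{ of }S\text{-paths},$$

where $s_P,t_P$ are the ends of $P$. Let $\mathrm{val}(\mu;G)$ be the optimal value, and $\mathrm{val}^*(\mu;G)$ the optimal value over fractional packings of $S$-paths.

Hirai and Pap [14] settled the exact complexity. The problem is polynomially solvable when $\mu$ is a tree metric or, more generally, the distance between balls in a tree. It is NP-hard for every other weight.

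They left the approximability open. For graph metrics they obtained a ratio proportional to the distortion of the best embedding into a tree. They observed that this distortion can be $\Omega(|S|)$, and that probabilistic tree embeddings do not apply to a maximization problem. They also asked how the integrality gap depends on $\mu$, and whether the trivial ratio 2 for two commodities can be beaten.

For unrestricted weights there is an $O(\sqrt{|V(G)|})$-approximation [9], and strong hardness results are known [2, 3, 10]. Those reductions use an unbounded number of demand pairs, with a weight that is far from a metric.

Our main theorem gives nearly matching bounds for the basic geometric weights.

**Theorem 1.1.** *Let $1\le p\le2$, let $S$ be a set of rational points in $\mathbf R^d$, and let $\mu(s,t)=\|s-t\|_p$.*

1. *A solution of value at least $\mathrm{val}^*(\mu;G)/\sqrt{3d}$ can be found in polynomial time.*
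2. *There is an absolute constant $c>0$ with the following property. Fix a sufficiently large $d$, and let $S=\{x\in\mathbf Z^d:\|x\|_\infty\le(d+1)^2\}$. Unless NP = RP, no randomized polynomial time algorithm approximates $\mu$-EDP within $c\sqrt d/\log^2d$.*

For $p=1$ the weight in (2) is a sum of $d$ path metrics, each of which is tractable on its own.

**Ratios in terms of the number of terminals.** The triangle inequality alone suffices for a logarithmic ratio.

**Theorem 1.2.** *In randomized polynomial time one can find a solution of value at least $\mathrm{val}^*(\mu;G)/\alpha$, where*

1. *$\alpha=O(\log|S|)$ if $\mu$ is any metric;*
2. *$\alpha=O(\sqrt{\log|S|})$ if $\mu$ is the Euclidean distance among given points.*

*Unless NP = RP, Euclidean weights admit no approximation ratio $o\big(\sqrt{\log|S|}/(\log\log|S|)^{5/2}\big)$.*

**Integrality gaps.** The LP-relaxation of [14] strengthens the fractional packing problem by parity constraints. Its value lies between $\mathrm{val}$ and $\mathrm{val}^*$, so the ratios above bound its integrality gap. Our construction also gives an unconditional lower bound.

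**Corollary 1.3.** *For the weights in Theorem 1.1 (2), the integrality gap of the relaxation of [14] is $\Omega(\sqrt d/\log d)$ and $O(\sqrt d)$.*

**Two commodities.** Let $S=\{s_1,t_1,s_2,t_2\}$. Let $\mu_{2\mathrm{com}}$ be 1 on the pairs $s_1t_1,s_2t_2$ and 0 elsewhere. Then $\mu_{2\mathrm{com}}$-EDP is the integer 2-commodity flow maximization problem, which is NP-hard [11]. Routing only the better commodity gives ratio 2.

**Theorem 1.4.** *For every $\epsilon>0$, it is NP-hard to approximate $\mu_{2\mathrm{com}}$-EDP within $3/2-\epsilon$, even if every inner node has degree at most three.*

**Relation to earlier techniques.** The algorithms are short applications of known embeddings [5, 15, 16], in the form of the dominated line metrics studied by Matoušek and Rabinovich [17]. The main work is in the lower bounds, where we borrow the following ideas:

- encoding a constraint system by intended paths and controlling other paths by girth, from Andrews and Zhang [3] and Andrews et al. [2];
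- the crossing gadget of Garg, Vazirani and Yannakakis [13];
- reducing occurrences by sampling, from Trevisan [20];
- words oscillating at very different frequencies, from work on common subsequences and deletion codes [6, 7].

**Organization.** Section 2 outlines the proofs, and Section 3 collects the tools. Section 4 proves Theorems 1.1 and 1.2 and Corollary 1.3. Section 5 proves Theorem 1.4. Section 6 lists what remains open.

**Notation.** Graphs may have parallel edges. A walk is *reduced* if it never traverses an edge and at once returns along it. We write $[n]=\{1,\dots,n\}$.

## 2 High-level ideas

### 2.1 Metric weights

A 1-Lipschitz function on $S$ defines a line metric below $\mu$, and for a line metric the problem is a minimum-cost flow problem. A random projection keeps about a $1/\sqrt d$ fraction of each distance. This gives the algorithm.

For the lower bound we place many straight routes in $\mathbf Z^d$, each making about $d$ steps in a random direction. Between steps, the routes cross one another according to a hard constraint system.

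In a yes-instance many routes can be followed from end to end. In a no-instance few paths can take two consecutive steps on the same route. A path that keeps changing routes adds up independent random vectors. It may choose its turns, but each junction offers only $\mathrm{poly}(d)$ choices, which is too few to steer in dimension $d$. Its displacement is therefore close to that of a random walk.

### 2.2 Two commodities

We simulate many commodities by two. Each simulated commodity becomes a wide ribbon of parallel paths. At both ends of the ribbon, these paths are attached to the two real commodities in the order given by a binary word. Nearby ribbons receive words of very different frequencies.

The ribbons form a surface, so paths following the same course preserve their order. In a no-instance, almost all paths must end on a different ribbon from the one where they started. The disagreement between the two words then costs a third of the value.

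## 3 Preliminaries

### 3.1 Line metrics

For $f:S\to\mathbf Q$, let $\mu_f(s,t)=|f(s)-f(t)|$.

**Lemma 3.1.** *We have $\mathrm{val}(\mu_f;G)=\mathrm{val}^*(\mu_f;G)$, and an optimal solution can be found in polynomial time.*

*Proof.* Orient the edges arbitrarily. Consider flows $x\in[-1,1]^{E(G)}$ that are conserved at inner nodes, and maximize $\sum_{s\in S}f(s)\cdot(\text{net inflow at }s)$.

Directing each path of a fractional packing toward its end with larger $f$ gives a feasible flow. So the maximum is at least $\mathrm{val}^*(\mu_f;G)$. The maximum is attained by an integral flow. This flow decomposes into edge-disjoint cycles and $S$-paths, and the $\mu_f$-value of these paths is at least its objective value. $\square$

**Lemma 3.2.** *Suppose that $f_1,\dots,f_m$ and $\lambda>0$ satisfy*

$$\lambda\mu_{f_i}\le\mu\quad(i\in[m]),\qquad\frac1m\sum_i\lambda\mu_{f_i}\ge\frac\mu\alpha.\tag{3.1}$$

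*Choose $i$ maximizing $\mathrm{val}(\mu_{f_i};G)$. Then an optimal solution for $\mu_{f_i}$ has $\mu$-value at least $\mathrm{val}^*(\mu;G)/\alpha$.*

*Proof.* Evaluate a fractional optimum for $\mu$ under each weight $\lambda\mu_{f_i}$. The average value is at least $\mathrm{val}^*(\mu;G)/\alpha$. Now apply Lemma 3.1 and the first inequality in (3.1). $\square$

### 3.2 Splitting a crossing

To *split* a node of degree four in a plane graph is to replace it by two adjacent nodes of degree three, keeping the graph plane. Node-disjoint paths survive this operation. We repeatedly use the following fact.

(3.2) Two edge-disjoint paths cannot both pass through a node of degree at most three.

### 3.3 Hard constraint systems

Chan [8] proved the following for $q=2^h-1\ge3$ and every $\eta>0$. Consider Boolean constraints, each on $q$ distinct variables and each having exactly $q+1$ satisfying assignments. It is NP-hard to distinguish instances in which a $1-\eta$ fraction of the constraints can be satisfied from those in which at most a $(q+1)2^{-q}+\eta$ fraction can.

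A *term* is a conjunction of $q$ literals on distinct variables. Replace each constraint by its $q+1$ satisfying assignments, and take $\eta=2^{-q}$. This gives the form that we need.

**Theorem 3.3 ([8]).** *For fixed $q=2^h-1\ge3$, it is NP-hard to distinguish the following cases for a list of terms.*

- *Yes: some assignment satisfies at least a $1/(2q)$ fraction of the terms.*
- *No: every assignment satisfies at most a $2^{1-q}$ fraction.*

A *conflict system* consists of $n$ variables, a label set $[R]$, and a set of *conflicts* $\{(i,a),(j,b)\}$ with $i\ne j$. A partial assignment *contains* this conflict if it gives label $a$ to $i$ and label $b$ to $j$.

**Theorem 3.4 ([4, 19]; see [12] for bounded degree).** *For every $\delta>0$ there are $R$ and $D_0$ such that the following cases are NP-hard to distinguish, for conflict systems with each variable in at most $D_0$ conflicts.*

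- *Yes: some total assignment contains no conflict.*
- *No: every partial assignment containing no conflict assigns at most $\delta n$ variables.*

This is a restatement of bounded-degree Label Cover. The variables are the edges of the Label Cover instance, and a label is a satisfying labeling of that edge. Two labels conflict if they disagree at a common end.

## 4 Metric weights

### 4.1 Algorithms

*Proof of Theorem 1.1 (1).* Let $\sigma$ range over a 4-wise independent family in $\{\pm1\}^d$ of polynomial size [1]. Put $f_\sigma(x)=\langle\sigma,x\rangle$ and $\lambda=d^{1/p-1}$. Hölder's inequality gives $\lambda|\langle\sigma,y\rangle|\le\|y\|_p$.

For $y\ne0$, the variable $X=\langle\sigma,y\rangle$ satisfies $\mathbf EX^2=\|y\|_2^2$ and $\mathbf EX^4\le3\|y\|_2^4$. Hence

$$\mathbf E|X|\ge\frac{(\mathbf EX^2)^{3/2}}{(\mathbf EX^4)^{1/2}}\ge\frac{\|y\|_2}{\sqrt3}\ge\frac{d^{1/2-1/p}\|y\|_p}{\sqrt3}.$$

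Thus (3.1) holds with $\alpha=\sqrt{3d}$. $\square$

*Proof of Theorem 1.2 (1), (2).* For any metric $\mu$, Bourgain's embedding [5, 16] produces in randomized polynomial time sets $A_1,\dots,A_m\subseteq S$ such that

$$\frac1m\sum_i|\mu(s,A_i)-\mu(t,A_i)|=\Omega\Big(\frac{\mu(s,t)}{\log|S|}\Big)\qquad(s,t\in S).$$

The functions $f_i=\mu(\cdot,A_i)$ are 1-Lipschitz, so Lemma 3.2 gives (1).

For (2), map the points into Euclidean space of dimension $O(\log|S|)$ with distortion at most two [15], and apply Theorem 1.1 (1). $\square$

### 4.2 Route systems

Fix a sufficiently large $d$. Let $q$ be the least integer of the form $2^h-1$ with $2^q\ge d$, and put

$$B=q\,2^{q+2},\qquad g=\lfloor d/\ln(4B)\rfloor.\tag{4.1}$$

Then $q=\Theta(\log d)$ and $g\ge d/(2q)$.

A *route system* has a set of *junctions*, partitioned into *stages* $1,\dots,d$, and a set of *routes*. Each route $r$ visits $q$ distinct junctions of stage 1, then $q$ distinct junctions of stage 2, and so on. It has a *bit* at each junction that it visits, and a *direction* $u_r\in\{\pm1\}^d$. A set of routes is *compatible at stage $t$* if no two of them have different bits at a common junction of that stage.

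The system defines a graph $H$. Each route contributes its own $qd+1$ edges, which lead from a private start node through its junctions to a private end node. An edge between two junctions of the same stage is *short*. The other $d+1$ edges of the route are *long*.

A reduced walk in $H$ divides into *runs*, the maximal subwalks along a single route. Suppose that exactly $j$ of its runs contain a long edge. Let $r_1,\dots,r_j$ be their routes. Let $\varepsilon_i=1$ if the $i$th of these runs goes forward, and $\varepsilon_i=-1$ otherwise. The walk is *diffusive* if

$$\|\varepsilon_1u_{r_1}+\dots+\varepsilon_ju_{r_j}\|_2\le4\sqrt{jd}.\tag{4.2}$$

**Lemma 4.1.** *From a list of terms as in Theorem 3.3, one can construct in randomized polynomial time an integer $M$ and a route system such that the following hold with probability at least $2/3$.*

1. *There are between $M/2$ and $M$ routes.*
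2. *Every reduced walk with at most $g$ edges is diffusive.*
3. *In the yes case, some set of at least $M/(12q)$ routes is compatible at every stage.*
4. *In the no case, every set that is compatible at some stage has at most $2^{2-q}M$ routes.*

*Proof.* Let there be $m$ terms, of which $m_z$ involve the variable $z$. Take a constant $L$, sufficiently large in terms of $d$, and put $M=BLm$. In each stage, create $Lm_z$ junctions for each variable $z$. A stage then has $Lqm=2^{-q-2}M$ junctions.

Generate $M$ routes independently. A route chooses a uniform term and a uniform direction. In each stage, for each variable $z$ of its term, it visits an independent uniform junction of $z$. Its bit there is the value that the term requires of $z$. A route thus visits any given junction with probability $B/M$.

*Compatibility.* In the yes case, take the routes whose terms are satisfied by the good assignment. They are compatible at every stage. With probability tending to one as $L\to\infty$, there are at least $M/(3q)$ of them.

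In the no case, fix a stage and an assignment $\beta$ of bits to its junctions. Let each variable independently copy the bit of one of its junctions, chosen uniformly. The variables of a term are distinct. So the probability that a random route agrees with $\beta$ equals the probability that this random assignment satisfies a random term, which is at most $2^{1-q}$.

By the Chernoff bound, the probability that more than $2^{2-q}M$ routes agree with some $\beta$ at some stage is at most

$$d\cdot2^{2^{-q-2}M}\exp(-2^{1-q}M/3).$$

This tends to zero as $L\to\infty$. Every compatible set agrees with some $\beta$, so (4) follows.

*Deletion.* We now delete three kinds of routes.

(i) Delete a route if one of its junctions is visited by at least $2B$ other routes. For a given route this has probability at most $qd\,e^{-B/3}$. Afterwards $H$ has maximum degree at most $4B$.

(ii) Delete a route if, in the original route–junction incidence graph, it lies on a cycle containing at most $g$ routes.

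A random route visits two specified distinct junctions with probability at most $B/(ML)$. Expose the routes of a cycle one at a time, and apply this bound to the last one. The expected number of cycles with $j$ routes through a given route is then at most $(qd)^jB^{j-1}/L$. So the deletion probability tends to zero as $L\to\infty$.

(iii) In what remains, delete every route that contains the first edge of a non-diffusive reduced walk with at most $g$ edges.

To bound this probability, condition on everything except the directions. The runs of such a walk, together with the junctions between them, form a reduced walk in the incidence graph. By (ii), the runs lie on distinct routes. Hence the coordinates of the sum in (4.2) are independent, and each is a sum $X$ of $j$ independent signs.

For $j\ge1$ we have the standard bound $\mathbf E\exp(X^2/(4j))\le\sqrt2$. Therefore (4.2) fails with probability at most $2^{d/2}e^{-4d}\le e^{-3d}$. At most $2(qd+1)(4B)^g\le2(qd+1)e^d$ of these walks begin on a given route. Its deletion probability is thus at most $2(qd+1)e^{-2d}$.

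For large $d$ and $L$, each route is deleted with total probability at most $1/(100q)$. So with probability at least $0.96$, at most $M/(4q)$ routes are deleted. This gives (1) and (3). Step (iii) ensures (2), and deletion preserves (4). $\square$

### 4.3 Construction of the graph

Let $S$ be as in Theorem 1.1 (2), and put

$$S_0=\{x\in\mathbf Z^d:\|x\|_\infty\le d(d+1)\},\qquad Z=M|S_0|.$$

Note that $|S|\le(1+1/d)^d|S_0|\le e|S_0|$.

For each junction $J$ and each $y\in S$, take a copy $(J,y)$. For each route $r$ and each $x\in S_0$, take a copy of $r$ with its own edges. This copy starts at the terminal $x$ and ends at the terminal $x+(d+1)u_r$. In place of each junction $J$ of stage $t$, it visits $(J,x+tu_r)$.

Replace each junction copy by a gadget drawn in a square. The route copies with bit 0 cross the square on distinct horizontal segments. Those with bit 1 cross it on distinct vertical segments. Put nodes at the ends of the segments and at their crossings, and split the crossings.

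Call the resulting graph $G$. Its size is polynomial for fixed $d$, and its inner nodes have degree at most three. By planarity and (3.2):

(4.3) A gadget cannot contain two edge-disjoint traversals, one from the entering edge of a bit-0 route to its leaving edge, and the other from the entering edge of a bit-1 route to its leaving edge.

### 4.4 Proof of Theorem 1.1 (2)

Assume that the conclusions of Lemma 4.1 hold.

In the yes case, take all copies of the routes in Lemma 4.1 (3). They are edge-disjoint, since in each gadget they use parallel segments. Each has weight $(d+1)d^{1/p}$. Hence

$$\mathrm{val}(\mu;G)\ge\frac{d^{1+1/p}Z}{12q}.\tag{4.4}$$

**Lemma 4.2.** *In the no case, $\mathrm{val}(\mu;G)\le9q\,d^{1/2+1/p}Z$.*

*Proof.* Let $\mathcal P$ be optimal. By the triangle inequality, we may cut its paths at intermediate terminals. There are at most $2Z$ edges at terminals, so $|\mathcal P|\le Z$.

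For $P\in\mathcal P$, list the edges that it uses outside the gadgets, and map them to $H$. At a junction copy $(J,y)$, each edge of $H$ incident with $J$ has at most one copy. The image is therefore a reduced walk. The vector $t_P-s_P$ is the sum of $\pm u_r$ over the long edges of this walk, where the sign records the direction of traversal.

Cut each walk into blocks of $g$ edges, of which the last may be shorter. By edge-disjointness, the total number $b$ of blocks satisfies

$$b\le Z+(qd+1)Z/g\le3q^2Z.\tag{4.5}$$

Consider a run of a block that contains $\ell\ge1$ long edges. It contributes $\pm\ell u_r$, which we write as $\pm u_r\pm(\ell-1)u_r$. We bound the two parts separately.

*The first parts.* Let $j_i$ be the number of such runs in block $i$. There are at most $(d+1)Z$ copies of long edges, so $\sum_ij_i\le(d+1)Z$. By (4.2), (4.5) and the Cauchy–Schwarz inequality, the first parts contribute Euclidean length at most

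$$\sum_i4\sqrt{j_id}\le4\sqrt d\,\sqrt{b(d+1)Z}\le8qdZ.$$

*The second parts.* Between two consecutive long edges of a run, the path follows a single route copy through all its $q$ gadgets of some stage $t$, at some position $y$. Call this a *passage at $(t,y)$*. A run with $\ell$ long edges contains $\ell-1$ passages.

Different passages at $(t,y)$ belong to different routes. By (4.3), these routes are compatible at stage $t$. Lemma 4.1 (4) therefore bounds the total number of passages by

$$d\,|S|\,2^{2-q}M\le4eZ\le11Z.$$

Each passage contributes Euclidean length $\sqrt d$.

Altogether $\sum_P\|t_P-s_P\|_2\le8qdZ+11\sqrt d\,Z\le9qdZ$. The lemma follows from $\|y\|_p\le d^{1/p-1/2}\|y\|_2$. $\square$

The ratio between (4.4) and the bound of Lemma 4.2 is

$$\frac{\sqrt d}{108q^2}=\Omega\Big(\frac{\sqrt d}{\log^2d}\Big).$$

An algorithm with half this ratio would distinguish the cases of Theorem 3.3 with bounded error. Then NP $\subseteq$ BPP, and hence NP = RP. This proves Theorem 1.1 (2).

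Since $\log|S|=\Theta(d\log d)$, the case $p=2$ also gives the last statement of Theorem 1.2. $\square$

### 4.5 Proof of Corollary 1.3

An *inner-odd-join* is an edge set whose deletion leaves every inner node with even degree. The relaxation of [14] chooses a convex combination $\xi$ of inner-odd-joins, and packs $S$-paths fractionally in the capacities $1-\xi$. The upper bound on its gap follows from Theorem 1.1 (1).

For the lower bound, apply the construction to the list of all $2^q$ terms on $q$ variables. This is a no-instance. Fix an outcome satisfying Lemma 4.1.

Symmetric difference with an $S$-path permutes the inner-odd-joins, and every edge of $G$ lies on an $S$-path. So the average of all inner-odd-joins is $\xi\equiv1/2$.

Each edge lies on at most two route copies. We can therefore give weight $1/4$ to each of the at least $Z/2$ copies. The resulting value is at least $d^{1+1/p}Z/8$. Comparison with Lemma 4.2 gives the gap $\Omega(\sqrt d/q)$. $\square$

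## 5 Two commodities

The notation of this section is independent of Section 4.

### 5.1 Conflict systems of large girth

The *conflict graph* $\Gamma$ of a conflict system has the variables as nodes and one edge for each conflict. The following lemma is a quantitative form of the sparse incomparability argument [18]. It is important that $D$ does not depend on $g$.

**Lemma 5.1.** *For every $\delta>0$ there is $R$ such that for every $K$ there is $D$ with the following property. For every $g$, the cases below are NP-hard to distinguish, for systems with at most $Dn$ conflicts whose conflict graph has girth greater than $g$ and degree bounded by a constant.*

- *Yes: some total assignment contains no conflict.*
- *No: every partial assignment of at least $\delta n$ variables contains more than $Kn$ conflicts.*

*Proof.* Start from Theorem 3.4 with parameter $\delta/4$, and let $n_0$ be the number of variables. Color the conflicts with a constant number of colors, so that conflicts sharing a variable have different colors. Put $\theta=\delta/(2R)$ and $K'=5K/\delta$.

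We need a set $\Omega$ of constant size and edge-disjoint graphs $F_c$ on $\Omega$, one for each color $c$, such that:

- each $F_c$ has at most $A|\Omega|$ edges, where $A$ depends only on $\theta$ and $K'$;
- in each $F_c$, any two sets of size at least $\theta|\Omega|$ are joined by at least $K'|\Omega|$ edges;
- the union of the $F_c$ has girth greater than $g$.

Take independent random graphs with edge probability $A/|\Omega|$, where $A$ is large. As $|\Omega|\to\infty$, Chernoff's bound and a union bound over $4^{|\Omega|}$ pairs of sets give the first two properties with high probability, with $K'+1$ in place of $K'$. The expected number of cycles of length at most $g$ in the union, including parallel pairs, stays bounded. Delete one edge from each such cycle.

The new variables are the pairs $(i,\omega)$ with $\omega\in\Omega$. Take an old conflict $\{(i,a),(j,b)\}$ of color $c$. For every ordered pair $(\omega,\omega')$ with $\omega\omega'\in F_c$, create a conflict between label $a$ of $(i,\omega)$ and label $b$ of $(j,\omega')$.

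There are at most $2AD_0$ conflicts per new variable on average, and the maximum degree is bounded. Distinct conflicts at a new variable project to distinct edges of $\bigcup F_c$. Hence the girth exceeds $g$. The yes case is clearly preserved.

In the no case, take a partial assignment of a $\delta$ fraction of the new variables. At least $\delta n_0/2$ old variables have a label that is used on at least $\theta|\Omega|$ of their copies. Choose one such label for each.

This old partial assignment contains at least $\delta n_0/4$ conflicts, because removing one variable per conflict makes it conflict-free. Each of them yields at least $K'|\Omega|$ new conflicts. The total exceeds $Kn_0|\Omega|$. $\square$

### 5.2 Construction of the graph

Fix $\delta>0$. Apply Lemma 5.1, choosing the constants in the order

$$K=R/\delta,\qquad L=\lceil(R+2+2D)/\delta\rceil,\qquad g=2L+3.$$

Greedily assign indices $h(i)\in[m]$ to the variables, so that distinct variables within distance $L$ in $\Gamma$ have different indices. Here $m$ is a constant. Put

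$$C=(R+4)^L,\qquad Q=\lceil C/\delta\rceil,\qquad N=Q^{m+1}.$$

Let $w_i\in\{1,2\}^N$ be the word consisting of alternating blocks of ones and twos, each of length $Q^{h(i)}$.

**The skeleton.** The *piece* of variable $i$ has two *leaves* $\sigma_i,\tau_i$, joined by edges to nodes $\sigma_i',\tau_i'$ respectively. It also has $R$ internally disjoint paths from $\sigma_i'$ to $\tau_i'$, called *tracks* and denoted $(i,a)$ for $a\in[R]$. Draw the piece in a disc with its two leaves on the boundary.

For each conflict $\{(i,a),(j,b)\}$, insert a new node in each of the two tracks, and identify these two nodes. Order the four edges at this *crossing* cyclically so that the two tracks alternate. The resulting graph $H$ has at most $(R+2+2D)n$ edges.

**The surface.** Thicken $H$ to an oriented surface $\Sigma$ according to these cyclic orders. Each non-leaf node becomes a disc, each edge becomes an untwisted band, and each leaf becomes a segment of the boundary.

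**The graph.** Put $N$ parallel edges along each band. In each disc, draw $N$ concentric cycles, extend every entering edge radially to the innermost cycle, and split all nodes of degree four. Any two bands at a disc can then be joined by $N$ disjoint nested paths, one using each cycle. These paths preserve the left-to-right order.

The ends of the $N$ edges at a leaf are its *ports*. Number them from left to right, as seen when traveling from $\sigma_i$ to $\tau_i$. Identify port $x$ of $\sigma_i$ with the terminal $s_{w_i(x)}$, and port $x$ of $\tau_i$ with the terminal $t_{w_i(x)}$. This defines $G$. It has $2nN$ ports, and its inner nodes have degree at most three.

In the yes case, send $N$ parallel paths along the chosen track of each variable. No crossing is used by two chosen tracks. Therefore

$$\mathrm{val}(\mu_{2\mathrm{com}};G)=nN.\tag{5.1}$$

**Proposition 5.2.** *In the no case, $\mathrm{val}(\mu_{2\mathrm{com}};G)\le(2+4\delta)nN/3$.*

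Theorem 1.4 follows from (5.1) and Proposition 5.2 by taking $\delta$ small.

### 5.3 Proof of Proposition 5.2

Let $\mathcal P$ be an edge-disjoint set of $(s_1,t_1)$-paths and $(s_2,t_2)$-paths. Cut them at intermediate terminals. The resulting *arcs* are curves between ports in $\Sigma$, and they are pairwise disjoint by (3.2). Give them values as follows.

| Kind of arc | Ends | Value |
|---|---|---|
| match | $s_1t_1$ or $s_2t_2$ | $1$ |
| mismatch | $s_1t_2$ or $s_2t_1$ | $1/3$ |
| fold | $s_1s_2$ or $t_1t_2$ | $2/3$ |

A path of $\mathcal P$ is a single match, or a fold and a mismatch, or a sequence of three arcs. In each case its arcs have total value at least one.

Let $a^+$, $a^-$ and $a^0$ be the numbers of matches, mismatches and unused ports. There are $(2nN-a^0)/2$ arcs, so

$$|\mathcal P|\le\tfrac13\,(2nN+a^+-a^--a^0).\tag{5.2}$$

It suffices to prove that $a^+-a^--a^0\le4\delta nN$.

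A match or mismatch runs from some leaf $\sigma_i$ to some leaf $\tau_j$. Its *course* is the reduced walk in $H$ obtained from its sequence of bands by canceling immediate returns. Call the arc *long* if its course has more than $L$ edges. Otherwise call it *diagonal* if $i=j$, and *off-diagonal* if $i\ne j$.

Counting the edges in the bands shows that

$$\text{there are at most }N|E(H)|/L\le\delta nN\text{ long arcs.}\tag{5.3}$$

**Lemma 5.3.** *There are at most $2\delta nN$ diagonal arcs.*

**Lemma 5.4.** *Among the off-diagonal arcs, the number of matches exceeds the number of mismatches by at most $a^0+\delta nN$.*

These two lemmas, together with (5.2) and (5.3), prove the proposition.

### 5.4 Proof of Lemma 5.3

By the choice of $g$, every ball of radius $L+1$ in $\Gamma$ induces a tree.

Let $\gamma$ be a diagonal arc of variable $i$. Its course stays in the pieces within distance $L$ of $i$. Consider the set of edges that the course uses an odd number of times. Only $\sigma_i$ and $\tau_i$ have odd degree in this set.

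In the union of these pieces, a crossing of two pieces separates the two sides of the corresponding edge of the tree. Summing degrees over the side not containing $i$ shows that, for each of the two tracks, its two edges at the crossing have the same parity.

So the edge set consists of the two leaf edges of $i$ and a set $X(\gamma)$ of whole tracks. An odd number of these tracks belong to $i$, and an even number belong to each other variable. Each band has only $N$ edges, so

$$\sum_\gamma|X(\gamma)|\le nRN.\tag{5.4}$$

Suppose that there are more than $2\delta nN$ diagonal arcs. Then the set $U$ of variables with at least $\delta N$ diagonal arcs has size at least $\delta n$. For $i\in U$, choose a diagonal arc $\gamma_i$ of $i$ for which $X_i=X(\gamma_i)$ is smallest. By (5.4),

$$\sum_{i\in U}|X_i|\le nR/\delta=Kn.\tag{5.5}$$

Give each $i\in U$ a label $a_i$ with $(i,a_i)\in X_i$. We show that this partial assignment contains at most $Kn$ conflicts, contradicting the no case.

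Suppose that it contains $\{(i,a_i),(j,a_j)\}$. Since $\gamma_i$ and $\gamma_j$ are disjoint, their intersection number modulo two is zero. This number depends only on their homology classes relative to their respective leaves. So we may compute it from $X_i$ and $X_j$, piece by piece.

Two parts in the same piece contribute zero. Indeed, the piece embeds in a disc with its leaves on the boundary, and at least one of the two parts is a cycle. Parts in different pieces meet only at crossings, where they cross transversally. Hence:

(5.6) The number of pairs $(\alpha,\beta)\in X_i\times X_j$ such that $\{\alpha,\beta\}$ is a conflict is even.

The edge $ij$ divides the tree around $i$ into two sides, and it is the only edge between them. If $X_i$ lay entirely on the side of $i$ and $X_j$ entirely on the side of $j$, the number in (5.6) would be one. So one of the two sets, say $X_i$, contains a track on the opposite side. Charge the conflict to this element of $X_i$.

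An element of $X_i$ can be charged only for the first edge of the unique shortest path in $\Gamma$ from $i$ to its variable. It is therefore charged at most once. By (5.5), the assignment contains at most $Kn$ conflicts. $\square$

### 5.5 Proof of Lemma 5.4

We first record how arcs with a common course are arranged.

**Claim 5.5.** *Let $\gamma,\gamma'$ have the same course, between leaves $\alpha$ and $\beta$. Let $I$ and $J$ be the closed intervals of ports between their ends on $\alpha$ and on $\beta$, respectively. Then every arc with an end in $I$ either has both ends in $I$, or has the same course and its other end in $J$.*

*Proof.* This is trivial if $\gamma=\gamma'$. Otherwise lift $\gamma$, $\gamma'$ and the third arc to the universal cover of $\Sigma$, starting from the same lift of $\alpha$. The three lifts are disjoint. They lie in the thickening of a finite tree, which is a disc.

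The lifts of $\gamma$ and $\gamma'$ end on the same lift of $\beta$. Together with lifts of $I$ and $J$, they bound a region that the third lift cannot leave. So the third lift ends on one of these two lifted intervals. If it ends on the lift of $J$, it has the same course. $\square$

There are at most $Cn$ courses of off-diagonal arcs. Fix one of them. Its two variables are distinct and within distance $L$ in $\Gamma$, so they have different indices $h<h'$. Let $\alpha$ be its leaf with index $h$, and $\beta$ its other leaf.

Group the arcs of this course by the block of the word on $\beta$ in which they end. There are at most $N/Q^{h'}$ groups. For each nonempty group, let $I$ be the smallest interval of ports on $\alpha$ containing its ends.

By Claim 5.5, every used port in $I$ is an end of an arc of the group, or of an arc with both ends in $I$.

It follows that the intervals $I$, over all groups and all courses, are pairwise disjoint. If two of them met, an extreme port of one would lie in the other. The arc at that port joins two different leaves, so it would belong to both groups.

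Let $c$ be the letter of the block that defines the group. The matches of the group use ports of $I$ with letter $c$, and its mismatches use ports with the other letter. An arc with both ends in $I$ joins distinct terminals, so it uses one port of each letter. The numbers of the two letters in $I$ differ by at most $Q^h$. Hence, for this group,

$$\#\text{matches}-\#\text{mismatches}\le\#\{\text{unused ports in }I\}+Q^h.$$

Sum over all groups and courses. The first terms on the right add up to at most $a^0$. The second terms add up to at most $N/Q$ for each course, and so to at most $CnN/Q\le\delta nN$ in total. This proves Lemma 5.4 and completes the proof of Theorem 1.4. $\square$

## 6 Concluding remarks

### 6.1 General metrics

For arbitrary metrics, our upper bound is $O(\log|S|)$ and our lower bound is $(\log|S|)^{1/2-o(1)}$. We have not closed this gap. For Euclidean weights, Theorem 1.2 shows that solving the problem exactly on random projections is nearly the best that any polynomial time algorithm can do, unless NP = RP. Shortest path metrics of expanders are a natural next case, since they are the standard obstacle to improving Bourgain's embedding.

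### 6.2 Two commodities

Theorem 1.4 answers the question of [14] only in part: unless P = NP, the best ratio lies between $3/2$ and $2$. The instance consisting of two crossing ribbons has integrality gap 2 for the fractional packing relaxation. An improved algorithm would therefore need a stronger upper bound than $\mathrm{val}^*$.
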